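# The Limits of Linear Measures for Linked Lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alias Refinement Types (ART) describe a linked structure by finitely many *measures*, whose equations are instantiated at each fold and unfold. We ask when numeric measures of a list's contents can give a function on lists of bits an *exact* type, one that admits only the correct output. Three of ART's benchmark functions turn out to separate three arithmetics. (1) `copy` has an exact type in linear integer arithmetic. (2) `append` has one in linear real arithmetic but none in linear integer arithmetic, which cannot define concatenation under any encoding of lists by integer vectors. (3) In-place `rev` has one in polynomial real arithmetic but none in linear arithmetic, whether integer, real or mixed, although linear real arithmetic can express its invariant. The negative results hold for every choice of such measures and every refinement. They rest on one combinatorial lemma, which also yields a dichotomy: a finite-state accumulator loop has an exact linear type if and only if it has polynomially many outputs of each length.

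## 1 Introduction

In-place list reversal is the example with which Reynolds introduces separation logic [15]. Its proof is short because assertions may mention, concatenate and reverse the sequences stored in lists. Automatic verifiers usually give up this vocabulary. The Alias Refinement Types (ART) of Bakst and Jhala [1] keep a pure *snapshot* of each structure, but the solver sees the snapshot through measures such as length, and learns about those measures only at folds and unfolds. For `copy`, `append` and `rev` on singly linked lists, the experiments of [1] verify the length and keys of the result, but not the order of its elements.

Could better measures verify the order too? There is reason to think so. The user may define new measures, and two integer measures with linear equations already determine a list of bits completely. For the same reason, a negative answer cannot come from finding two lists that the measures confuse.

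We find that the obstacle lies in the way a linear formula relates *several* lists, and that it depends on the arithmetic. Throughout, lists hold bits, they are described by finitely many numeric measures of their contents, and types are checked by fold and unfold instantiation. In this setting we contribute:

- an exact type for `append` in linear real arithmetic, and a proof that linear integer arithmetic cannot even state its specification (Theorems 2 and 4);
- a proof that every linear type of a loop that consumes a list confuses the results of exponentially many inputs, so that in-place `rev` has no exact linear type (Theorems 1 and 4);
- a characterization, decidable in polynomial time, of the finite-state accumulator loops that have exact linear types (Theorem 3);
- a matching upper bound: adding *any* non-semilinear semialgebraic relation to linear real arithmetic gives `rev` an exact type (Corollary 1).

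## 2 Overview

```
function copy(x){                function append(x,y){          function rev(x,a){
  if (x == null) return null;      if (x == null) return y;       if (x == null) return a;
  var t = copy(x.next);            x.next = append(x.next,y);     var t = x.next;
  return {data:x.data, next:t};    return x;                      x.next = a;
}                                }                                return rev(t,x);
                                                                }
```

| Function | Base constraint | Step constraint, for $b\in\{0,1\}$ |
|---|---|---|
| `copy` | $\kappa(e,e)$ | $\kappa(x,r)\Rightarrow\kappa(c_bx,\,c_br)$ |
| `append` | $\kappa(e,y,y)$ | $\kappa(x,y,r)\Rightarrow\kappa(c_bx,\,y,\,c_br)$ |
| `rev` | $\kappa(e,a,a)$ | $\kappa(x,c_ba,r)\Rightarrow\kappa(c_bx,\,a,\,r)$ |

**Fig. 1.** Three functions and their constraints. The last argument of $\kappa$ is the result.

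**Measures and Constraints.** We write lists as words in $W=\{0,1\}^*$, head first, and $x^R$ for the reverse of $x$. A choice of measures assigns each list a vector of numbers, by equations $m(\varepsilon)=e$ and $m(bx)=c_b(m(x))$. Instantiating these equations at folds and unfolds gives the constraints of Fig. 1 on the unknown refinement $\kappa$. Their variables range over vectors.

**Copy.** Take the integer measures with $\mathsf{pow}(\varepsilon)=1$, $\mathsf{num}(\varepsilon)=\mathsf{rnum}(\varepsilon)=0$, and

$$\mathsf{pow}(bx)=2\,\mathsf{pow}(x),\qquad \mathsf{num}(bx)=2\,\mathsf{num}(x)+b,\qquad \mathsf{rnum}(bx)=\mathsf{rnum}(x)+b\,\mathsf{pow}(x).$$

The first two determine the list, and $\mathsf{rnum}(x)=\mathsf{num}(x^R)$. So $\mathsf{num}(r)=\mathsf{num}(x)\wedge\mathsf{pow}(r)=\mathsf{pow}(x)$ is an exact type for `copy`.

The same measures handle the quadratic-time `slowRev`, which reverses the tail and then inserts the head at the back. With $\iota_k$ describing the insertion of the bit $k$, its constraints are

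$$\iota_k(e,c_ke),\qquad \iota_k(x,r)\Rightarrow\iota_k(c_bx,c_br),\qquad \kappa(e,e),\qquad \kappa(x,y)\wedge\iota_b(y,r)\Rightarrow\kappa(c_bx,r).$$

Substitution shows that they are solved by

$$\begin{aligned}\iota_k(x,r)&\doteq \mathsf{num}(r)=\mathsf{num}(x)+k\,\mathsf{pow}(x)\ \wedge\ \mathsf{pow}(r)=2\,\mathsf{pow}(x),\\ \kappa(x,r)&\doteq \mathsf{num}(r)=\mathsf{rnum}(x)\ \wedge\ \mathsf{pow}(r)=\mathsf{pow}(x).\end{aligned}$$

Thus the *specification* of reversal is within reach of linear integer arithmetic.

**Append.** The obvious type of `append` says $\mathsf{num}(r)=\mathsf{num}(x)+\mathsf{pow}(x)\,\mathsf{num}(y)$, which is not linear. Rational measures avoid the product. Besides the length $\mathsf{len}$, take $\mathsf{wid}(\varepsilon)=1$, $\mathsf{val}(\varepsilon)=\mathsf{rval}(\varepsilon)=0$, and

$$\mathsf{wid}(bx)=\frac{\mathsf{wid}(x)}2,\qquad \mathsf{val}(bx)=\frac{b+\mathsf{val}(x)}2,\qquad \mathsf{rval}(bx)=\mathsf{rval}(x)+\frac{b\,\mathsf{wid}(x)}2.$$

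Then $\mathsf{val}(x)$ is the binary fraction $0.x$, and $\mathsf{rval}(x)=\mathsf{val}(x^R)$. Consider the intervals

$$\mathsf{Front}=[\mathsf{val},\ \mathsf{val}+\mathsf{wid}],\qquad \mathsf{Back}=[\mathsf{rval},\ \mathsf{rval}+\mathsf{wid}].$$

A list $x$ is a prefix of $r$ exactly when $\mathsf{Front}(r)\subseteq\mathsf{Front}(x)$, and a suffix exactly when $\mathsf{Back}(r)\subseteq\mathsf{Back}(x)$. So $r=xy$ is expressed by the linear formula

$$\mathsf{Front}(r)\subseteq\mathsf{Front}(x)\ \wedge\ \mathsf{Back}(r)\subseteq\mathsf{Back}(y)\ \wedge\ \mathsf{len}(r)=\mathsf{len}(x)+\mathsf{len}(y).\tag{1}$$

Let $D_0$ be the set of vectors with $\mathsf{wid}>0$ and $\mathsf{Front}\subseteq[0,1]$. On $D_0$, the map $c_b$ transforms $\mathsf{Front}$ by $t\mapsto(b+t)/2$ and replaces $\mathsf{Back}$ by one of its halves. Hence $c_b$ preserves $D_0$, and (1) satisfies the step constraint of `append` on $D_0$. The base constraint holds because $\mathsf{Front}(e)=[0,1]$.

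**Reverse.** The same idea expresses the invariant $r=x^Ra$ of `rev`:

$$\mathsf{Front}(r)\subseteq\mathsf{Back}(x)\ \wedge\ \mathsf{Back}(r)\subseteq\mathsf{Back}(a)\ \wedge\ \mathsf{len}(r)=\mathsf{len}(x)+\mathsf{len}(a).\tag{2}$$

This satisfies both constraints on actual lists, yet it does not type check. Take $x=a=e$ and $b=0$, and let $r$ have length 1, $\mathsf{Back}=[0,\frac12]$ and $\mathsf{Front}=[\frac12,1]$. This vector describes no list, and it violates the step constraint.

Multiplication repairs the proof:

$$\begin{gathered}\mathsf{val}(r)=\mathsf{rval}(x)+\mathsf{wid}(x)\,\mathsf{val}(a)\ \wedge\ \mathsf{rval}(r)=\mathsf{rval}(a)+\mathsf{wid}(a)\,\mathsf{val}(x)\\ \wedge\ \mathsf{wid}(r)=\mathsf{wid}(x)\,\mathsf{wid}(a).\end{gathered}\tag{3}$$

The base constraint is immediate, and each right-hand side has the same value at $(x,c_ba)$ as at $(c_bx,a)$.

**Why More Measures Do Not Help.** One might hope to repair (2) with further linear measures. A special case shows what goes wrong. Suppose that, when `rev` has consumed $u$ and $v$ remains, its type says only $\lambda(r)\le f(u)+g(v)$, where $\lambda(r)$ may be any real. The step constraint forces

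$$f(ub)-f(u)\ \le\ g(bv)-g(v).$$

The two sides depend on different words, so a constant $z_b$ lies between them. Summing along $w=b_1\cdots b_n$ gives

$$f(w)+g(\varepsilon)\ \le\ f(\varepsilon)+g(\varepsilon)+\textstyle\sum_i z_{b_i}\ \le\ f(\varepsilon)+g(w).$$

The correct result meets the bound on the left, and the caller learns only the bound on the right. The middle term ignores the order of the bits. So the type admits the result of every permutation of $w$. Appendices A and B extend this argument to arbitrary linear formulas, where disjunctions destroy the monotonicity used here.

## 3 Exact Typings

### 3.1 Definitions

**Arithmetics.** Formulas are first order and may contain quantifiers.

- LIA is linear arithmetic over $\mathbb Z$.
- LRA is linear arithmetic over $\mathbb R$. We allow real coefficients, though the typings of §2 use only rational ones.
- LA has both integer and real variables, and each of its atoms belongs to LIA or to LRA.
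- NRA is LRA with multiplication.

Lower bounds for LA also cover the mixed theory of $(\mathbb R,\mathbb Z,+,<)$. Every set definable there is a finite union of sums $Z+F$, with $Z$ definable in LIA and $F\subseteq[0,1)^d$ definable in LRA [3, Theorem 7]. It therefore suffices to split each measure into its integer and fractional parts.

**Measure Systems.** A *measure system* consists of a set $D$ of vectors, called its *range*, a vector $e\in D$, and maps $c_0,c_1:D\to D$. It induces $m:W\to D$ as in §2. The range is a refinement known to hold of every list, such as $\mathsf{len}\ge0$ or $D_0$.

**Typings.** An *annotation* in an arithmetic is a measure system together with a relation for each unknown, all definable in that arithmetic.

- It is *true* if the constraints hold with their variables ranging over $m(W)$.
- It is a *typing* if they hold with their variables ranging over $D$.

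Every typing is true. By induction, a true annotation admits the correct result of every call. It is *exact* if it admits no other list at the top level. For the functions of Fig. 1 this means, respectively,

$$\kappa(mx,mr)\Rightarrow r=x,\qquad \kappa(mx,my,mr)\Rightarrow r=xy,\qquad \kappa(mx,e,mr)\Rightarrow r=x^R.$$

**Relation to ART.** Our theorems concern the constraints as displayed, which are ART's Horn constraints simplified in the manner of [1, §2]. ART's fold and unfold rules relate snapshots to their parts by the measure equations. Reading each snapshot as its vector is therefore a model of what the solver is told. Several further features fit the same definition.

- A precondition is absorbed by reading $\kappa$ as "pre implies post".
- An extra round of unfolding and refolding replaces $D$ by $\{e\}\cup c_0(D)\cup c_1(D)$, which is again a definable range.
- On bits, key sets, refined element types and abstract refinements between elements depend only on which bits, and which ordered pairs of bits, occur. That is a measure with finitely many values.

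### 3.2 Lower Bounds

Our first theorem applies to any loop that consumes a list from the front. Let $\alpha(u)$ be the vector describing the loop's other arguments after it has read $u$, and let $\rho(w)$ describe its result on input $w$.

**Theorem 1. [Loops]** *Let $\kappa$ and $D$ be definable in LA. Let $m,\alpha,\rho$ be arbitrary maps from $W$ to vectors of the appropriate sorts, with $\rho(W)\subseteq D$. Suppose that for all words $u,v$, bits $b$ and vectors $r\in D$,*

$$\kappa(m(\varepsilon),\alpha(u),\rho(u)),\tag{L1}$$

$$\kappa(m(v),\alpha(ub),r)\ \Rightarrow\ \kappa(m(bv),\alpha(u),r).\tag{L2}$$

*Then there is $\gamma>0$ such that, for every large $N$, some set $X$ of at least $2^{\gamma N}$ words of a common length $n\le N$ satisfies*

$$\kappa(m(w),\alpha(\varepsilon),\rho(w'))\qquad\text{for all }w,w'\in X.$$

The maps need not be measures, or even computable. The theorem depends on (L2) holding for all $r$ in a *definable* set, as (2) shows. Over the integers, there is an obstacle on actual lists already.

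**Theorem 2. [Concatenation]** *There are no LIA formula $\varphi$ and maps $m_1,m_2,m_3:W\to\mathbb Z^d$ such that, for all words $x,y,z$,*

$$\varphi(m_1(x),m_2(y),m_3(z))\iff xy=z.$$

By (1), this becomes false with LRA and $\mathbb Q$ in place of LIA and $\mathbb Z$. The two theorems are proved in Appendices B and C.

### 3.3 Finite-State Loops

A *finite-state loop* has a finite set $Q$ of states, all reachable from $q_0$. In state $q$ it removes the head $b$ of its input, puts a word $\mathit{out}(q,b)$ in front of its accumulator, and moves to $q'=\mathit{next}(q,b)$. When the input is empty it returns the accumulator. Started in $q$ on $(x,a)$, it returns $T_q(x)\,a$, where

$$T_q(\varepsilon)=\varepsilon,\qquad T_q(bx)=T_{q'}(x)\,\mathit{out}(q,b).$$

Examples are `rev` and the tail-recursive forms of `map` and `filter`. Writing $c_{b_1\cdots b_k}=c_{b_1}\circ\dots\circ c_{b_k}$, the constraints are

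$$\kappa_q(e,a,a),\qquad \kappa_{q'}(x,\ c_{\mathit{out}(q,b)}a,\ r)\Rightarrow\kappa_q(c_bx,a,r).$$

A typing is exact if $\kappa_{q_0}(mx,e,mr)$ implies $r=T_{q_0}(x)$.

**Theorem 3. [Dichotomy]** *For a finite-state loop, the following are equivalent:*

1. *it has an exact typing in LA;*
2. *it has an exact typing in LIA;*
3. *the number of words of length $n$ in $T_{q_0}(W)$ is bounded by a polynomial in $n$.*

The proof is in Appendix D. The loop gives a nondeterministic automaton for $T_{q_0}(W)$, and polynomial growth of such an automaton's language is decidable in polynomial time [5]. So the existence of an exact linear typing is decidable in polynomial time.

## 4 Benchmarks

**Expressiveness.** We can now answer the opening question.

**Theorem 4. [Hierarchy]** *On lists of bits, exact true annotations and exact typings exist as shown in Table 1.*

| Function | LIA | LRA and LA | NRA |
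|---|---|---|---|
| `copy`, `slowRev` | typing | typing | typing |
| `append` | no true annotation | typing | typing |
| `rev` | no true annotation | true annotation, but no typing | typing |

**Table 1.** Exact annotations, over all measure systems.

*Proof.* The positive entries were given in §2. The typings of `copy` and `slowRev` are valid over $\mathbb R$ as well as $\mathbb Z$.

An exact true annotation of `append` in LIA contradicts Theorem 2. Suppose `rev` has one. If $\kappa(mx,ma,mr)$, then $|a|$ uses of the step constraint give $\kappa(m(a^Rx),e,mr)$, so $r=x^Ra$. Thus $\kappa(m(x^R),my,mz)$ holds exactly when $xy=z$, again contradicting Theorem 2.

Finally, a typing of `rev` in LA satisfies (L1) and (L2) with $\alpha(u)=\rho(u)=m(u^R)$. By Theorem 1 it is not exact. ∎

Marker, Peterzil and Pillay [11] show that if $X\subseteq\mathbb R^n$ is semialgebraic but not semilinear, then multiplication on $[0,1]^2$ is definable in LRA expanded by $X$. This locates the boundary for `rev`.

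**Corollary 1. [Multiplication]** *In an expansion of LRA by semialgebraic relations, `rev` has an exact typing if and only if one of those relations is not semilinear.*

*Proof.* If all are semilinear, the expansion defines nothing new and Theorem 4 applies. Otherwise use (3) with range $D_0$, on which every factor lies in $[0,1]$. ∎

**Assertions.** The separations also appear in programs that only have to pass an assertion:

```
P1:  z = copy(x);  r = append(x,y);            assert(isPrefix(z,r));
P2:  z = copy(x);  r = rev(rev(x,null),null);  assert(isPrefix(z,r));
```

Both are safe, and neither performs arithmetic. Let $\omega$ describe the calls on which `isPrefix` returns false:

$$\omega(c_bx,e),\qquad\omega(c_bx,c_{1-b}r),\qquad\omega(x,r)\Rightarrow\omega(c_bx,c_br).$$

A typing of a program must satisfy these constraints and those of its callees. It must also make the refinements of its calls contradict $\omega(z,r)$.

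**Corollary 2. [Assertions]** *P1 has a typing in LRA but none in LIA. P2 has a typing in NRA but none in LA.*

*Proof.* On $D_0$, the relation $\mathsf{Front}(r)\not\subseteq\mathsf{Front}(x)$ solves the constraints on $\omega$, since $c_b$ maps $\mathsf{Front}$ affinely into the $b$-th half of $[0,1]$. Give `copy` the type $\mathsf{Front}(r)=\mathsf{Front}(x)$. Then (1) completes a typing of P1, and (3) completes one of P2.

In any typing of P1, $\omega(mx,mr)$ holds when $x$ is not a prefix of $r$, by induction. It fails when $x$ is a prefix, by the assertion. An LIA typing would thus define the prefix relation. Adding the coordinates $m(x^R)$ and $|x|$, we could define the suffix relation and then concatenation, against Theorem 2.

In an LA typing of P2, Theorem 1 gives words $w\neq w'$ of equal length such that `rev` on $w$ admits the result $w'^R$. The second call then admits $w'$, `copy` admits $w$, and $\omega(mw,mw')$ holds. This violates the assertion's constraint. ∎

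Uninterpreted functions and the addresses in snapshots do not affect Corollary 2. Valid constraints stay valid when those functions are interpreted as constants, and ART's constraints for these programs never require two non-null addresses to differ.

**Limitations.** Our lower bounds do not cover measures with values in sequences or in unbounded sets, or measures with extra quantified parameters such as a position. The results on exactness concern measures of contents, not of addresses. The range supplies the solver with definable facts about one list, but not with lemmas that relate several. Finally, Theorem 1 concerns loops. We do not know whether some other linear-time reversal on lists of bits, without unbounded integer variables, has an exact linear type.

## 5 Related Work

**Measures and Instantiation.** Measures come from Kawaguchi, Rondon and Jhala [8], and [1] applies them to snapshots of mutable structures. Suter, Dotta and Kuncak [17] prove that unfolding is complete for sufficiently surjective catamorphisms, and Pham, Gacek and Whalen [14] refine that analysis. Theorem 4 shows that, for `rev`, instantiation is incomplete in *every* linear measure system that can express the invariant. Murali et al. [12] explain failures of instantiation by nonstandard models, including one for double reversal. Their models refute proofs from given definitions, whereas our bounds range over all measures and refinements in the setting of §3.

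**Invariants over Data Types.** The closest lower bounds are the pumping lemmas of Kostyukov, Mordvinov and Fedyukovich [9], who compare three fixed languages: first-order formulas, formulas with size constraints, and tree automata. Sizes and automaton states are particular integer measures, and Theorem 2 covers all integer encodings. De Angelis et al. [4] abstract Horn clauses by given catamorphisms, and Katsura et al. [7] synthesize integer catamorphisms. Our range corresponds to the admissibility predicate of [7]. For P1 and P2, no linear integer catamorphism leads to abstract clauses with an LIA-definable solution. For P1, a rational one leads to an LRA-definable solution.

**Encoding Words by Numbers.** The polynomial encoding of concatenation behind (3) is classical, and Seidl, Maneth and Kemper [16] use it to decide the equivalence of transducers. Representing prefixes by nested intervals is familiar from arithmetic coding. Definability under arbitrary encodings is close to Walsberg's trace definability [18] and to the semilinear hypergraphs of Basit et al. [2]. It is more permissive than interpretability in Presburger arithmetic [13], since the image of the encoding need not be definable.

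**Proof Techniques.** Separating two independent numbers by a quantile is the idea behind cheap protocols for comparison under product distributions [10]. Recording a histogram in place of a sequence is the method of types from information theory. The link between commuting cycles and polynomial growth goes back to Ginsburg and Spanier [6]. We know of no earlier form of Lemma 1 or of Theorems 1–3.

## References

1. A. Bakst, R. Jhala. Predicate abstraction for linked data structures. VMCAI 2016. arXiv:1505.02298.
2. A. Basit, A. Chernikov, S. Starchenko, T. Tao, C.-M. Tran. Zarankiewicz's problem for semilinear hypergraphs. Forum Math. Sigma, 2021.
3. F. Bouchy, A. Finkel, J. Leroux. Decomposition of decidable first-order logics over integers and reals. TIME 2008. arXiv:0812.1967.
4. E. De Angelis, F. Fioravanti, A. Pettorossi, M. Proietti. Catamorphic abstractions for constrained Horn clause satisfiability. arXiv:2408.06988.
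5. P. Gawrychowski, D. Krieger, N. Rampersad, J. Shallit. Finding the growth rate of a regular or context-free language in polynomial time. Int. J. Found. Comput. Sci., 2010.
6. S. Ginsburg, E. Spanier. Bounded ALGOL-like languages. Trans. AMS, 1964.
7. H. Katsura, N. Kobayashi, K. Sakayori, R. Sato. Automated catamorphism synthesis for solving constrained Horn clauses over algebraic data types. arXiv:2507.20726.
8. M. Kawaguchi, P. Rondon, R. Jhala. Type-based data structure verification. PLDI 2009.
9. Y. Kostyukov, D. Mordvinov, G. Fedyukovich. Beyond the elementary representations of program invariants over algebraic data types. PLDI 2021.
10. I. Kremer, N. Nisan, D. Ron. On randomized one-round communication complexity. Comput. Complexity, 1999.
11. D. Marker, Y. Peterzil, A. Pillay. Additive reducts of real closed fields. J. Symbolic Logic, 1992.
12. A. Murali, L. Peña, R. Jhala, P. Madhusudan. Complete first-order reasoning for functional programs. arXiv:2605.23022.
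13. F. Pakhomov, A. Zapryagaev. Multi-dimensional interpretations of Presburger arithmetic in itself. arXiv:2004.03404.
14. T.-H. Pham, A. Gacek, M. Whalen. Reasoning about algebraic data types with abstractions. arXiv:1603.08769.
15. J. Reynolds. Separation logic: a logic for shared mutable data structures. LICS 2002.
16. H. Seidl, S. Maneth, G. Kemper. Equivalence of deterministic top-down tree-to-string transducers is decidable. J. ACM, 2018.
17. P. Suter, M. Dotta, V. Kuncak. Decision procedures for algebraic data types with abstractions. POPL 2010.
18. E. Walsberg. Notes on trace equivalence. arXiv preprint, 2021.

## A The Piercing Lemma

**Definition 1 (Random words).** The distribution $\nu_N$ picks a length uniformly from $\{0,\dots,N\}$, and then a word of that length uniformly.

**Definition 2 (Boxes).** Let $f,g:W\to\mathbb R^K$, and let $S(w)\subseteq\{0,\dots,|w|\}$ be a nonempty set of *cuts* of $w$. Then $\mathrm{Box}(w)$ is the least closed axis-parallel box that contains $f(u)+g(v)$ whenever $uv=w$ and $|u|\in S(w)$.

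**Lemma 1. [Piercing]** *For all $K\ge1$ and $0<\delta\le1$ there is $N_0(K,\delta)$ such that the following holds for all $N\ge N_0$ and all $f,g:W\to\mathbb R^K$. Let $G$ be a set of words of length at most $N$ with $\nu_N(G)\ge\delta$, and let $|S(w)|\ge\delta(|w|+1)$ for each $w\in G$. Then some point lies in the boxes of at least $2^{\delta^2N/8}$ words of $G$, all of the same length.*

*Proof.* We find in the box of a typical word a point whose description is much shorter than the word. Write $\nu=\nu_N$ and $L=\lfloor\frac12\log_2N\rfloor$. Asymptotic notation depends only on $K$ and $\delta$, and "between" includes the endpoints.

**Nets.** For $\phi:W\to\mathbb R$ and an integer $M\ge1$, let $Z(\phi,M)$ consist of the quantiles

$$\min\{t:\Pr_{u\sim\nu}[\phi(u)\le t]\ge k/M\},\qquad k=1,\dots,M.$$

Each component of its complement contains $\phi(u)$ with probability at most $1/M$. Hence, for every real $t$,

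$$\Pr_{u\sim\nu}\big[\text{no point of }Z(\phi,M)\text{ is between }\phi(u)\text{ and }t\big]\le1/M.\tag{4}$$

For each coordinate $j$ and word $s$ with $1\le|s|\le N$, put

$$A_{j,s}(u)=f_j(us)-f_j(u),\qquad B_{j,s}(v)=g_j(sv)-g_j(v).$$

Fix the following sets, each with an enumeration:

- the *coarse net* $C_{j,s}=Z(A_{j,s},(L+|s|)^4)$;
- the *fine net* $F_{j,s}=Z(A_{j,s},N^4)$;
- for each of the $O(N^4)$ points $z\in C_{j,s}\cup F_{j,s}$, the *scale net* $T_{j,s,z}=Z(|A_{j,s}-z|,N^{14})$.

**Typical Words.** In a factorization $w=usv$, the middle word is always nonempty. Call $w$ *typical* if it meets three conditions.

- **(a)** For all but at most $N/L^2$ pairs of a coordinate $j$ and a factorization $w=usv$, some point of $C_{j,s}$ is between $A_{j,s}(u)$ and $B_{j,s}(v)$.
- **(b)** For every such pair, some point of $F_{j,s}$ is between them.
- **(c)** Whenever $w=usv=u's'v'$ with $|u|\le|u'|$, $z\in C_{j,s}\cup F_{j,s}$ and $z'\in C_{j,s'}\cup F_{j,s'}$, some point of $T_{j,s,z}$ is between $|A_{j,s}(u)-z|$ and $|B_{j,s'}(v')-z'|$.

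If $|usv|\le N$, then $\nu(usv)=(N+1)2^{-|s|}\nu(u)\nu(v)$. So by (4), the expected number of exceptions in (a) is at most

$$K(N+1)\sum_{\ell\ge1}(L+\ell)^{-4}=O(N/L^3).$$

By Markov's inequality, (a) fails with probability $O(1/L)$. In the same way, (b) fails with probability at most $K(N+1)N\cdot N^{-4}$.

For (c), condition on $|w|$. There are $O(N^{12})$ choices of $j$, of the four lengths $|u|,|s|,|u'|,|s'|$, and of the indices of $z$ and $z'$. Fix one choice, and condition on the part of $w$ after $u$. This determines $s,s',v',z,z'$. The word $u$ is still uniform of its length, so each of its values has probability $(N+1)\nu(u)$. By (4), the choice fails with probability at most $(N+1)N^{-14}$. So (c) fails with probability $O(1/N)$.

Thus atypical words have probability $o(1)$. Words shorter than $\delta N/4$ have probability at most $\delta/4+o(1)$. For large $N$ there is therefore a length $n\ge\delta N/4$ at which $G$ contains at least $\delta2^{n-1}$ typical words.

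**A Point in the Box.** Let $w$ be one of them, with cuts $i_0<\dots<i_p$. Then $p\ge\delta n-1\ge1$. Write $w=u_kv_k$ with $|u_k|=i_k$, and let $s_1,\dots,s_p$ be the *pieces* between consecutive cuts, so that $w=u_{k-1}s_kv_k$.

Fix a coordinate and omit it from the notation. Put $A_k=A_{s_k}(u_{k-1})$ and $B_k=B_{s_k}(v_k)$. The corresponding side $I$ of the box is spanned by the numbers

$$\theta_k=f(u_k)+g(v_k)=f(u_0)+g(v_p)+\sum_{h\le k}A_h+\sum_{h>k}B_h,\qquad 0\le k\le p.$$

Choose $z_k$ between $A_k$ and $B_k$, from $C_{s_k}$ if possible and otherwise from $F_{s_k}$. Put

$$t=f(u_0)+g(v_p)+\sum_{k=1}^pz_k,\qquad a_k=|A_k-z_k|,\qquad b_k=|B_k-z_k|.$$

Then $a_k+b_k=|\theta_k-\theta_{k-1}|\le|I|$.

Choose indices $l\le l'$ that maximize $\mu=\min(a_l,b_{l'})$. By (c), some $\tau\in T_{s_l,z_l}$ is between $a_l$ and $b_{l'}$. Hence $\mu\le\tau\le|I|$.

Let $k\in\{0,\dots,p\}$ be largest such that $a_1,\dots,a_k\le\mu$. If $k<p$, then $a_{k+1}>\mu$, and the maximality of $\mu$ gives $b_h\le\mu$ for all $h>k$. In either case,

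$$|\theta_k-t|\le\sum_{h\le k}a_h+\sum_{h>k}b_h\le N\tau.$$

Some closed subinterval of $I$ of length $\tau$ contains $\theta_k$. So $I$ contains $t+q\tau$ for an integer $q$ with $|q|\le N+1$. This includes the case $\tau=0$, where $t=\theta_k$. Doing this in every coordinate gives a point of $\mathrm{Box}(w)$.

**Describing the Point.** The number $t$ does not depend on the order of the $z_k$. Call a piece *short* if its length is at most $L$, and *long* otherwise. Given $f$, $g$ and the nets, the point is determined by the following record.

1. The words $u_0$ and $v_p$, and the number of long pieces. This takes $|u_0|+|v_p|+O(\log N)$ bits.
2. Each long piece $s_k$ and, for each coordinate, the index of $z_k$ in the coarse net or a mark saying that the fine net was used. This takes $|s_k|+O(\log|s_k|)$ bits per piece. The logarithmic terms sum to $O(N\log L/L)$.
3. For each coordinate $j$, short word $s$ and $z\in C_{j,s}$, the number of pieces equal to $s$ for which $z$ was chosen. This takes $O(2^LL^4\log N)=o(N)$ bits.
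4. For each use of a fine net, the coordinate, the piece and the index of $z_k$. A short piece is spelled out, and a long one is named by its place in item 2. Each use takes $O(\log N)$ bits, so by (a) the total is $O(N/L)$.
5. For each coordinate, the piece $s_l$, named in the same way, the indices of $z_l$ and $\tau$, and $q$. This takes $O(\log N)$ bits.

At most $N/L$ pieces are long, so at least $\delta n-o(N)$ are short. Their letters are not counted in items 1 and 2. The record therefore has at most

$$n-\delta n+o(N)\ \le\ n-\delta^2N/4+o(N)$$

bits. For large $N$, at least $2^{\delta^2N/8}$ of our $\delta2^{n-1}$ words share a record, and hence a point. ∎

## B Loops

We first pass from boxes to definable sets. For a formula $J(p;y)$, write $J_y=\{p:J(p;y)\}$.

**Lemma 2. [Intersection]** *For every LA formula $J(p;y)$ there are linear forms $\lambda_1,\dots,\lambda_K$, a finite palette, and a colouring of each $J_y$ from that palette, with the following property. Let $S\subseteq J_y$ and $S'\subseteq J_{y'}$ be finite nonempty sets whose points all have the same colour. If the intervals spanned by $\lambda_j(S)$ and $\lambda_j(S')$ meet for every $j$, then $J_y\cap J_{y'}\neq\emptyset$.*

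*Proof.* Eliminate quantifiers, by Presburger's method for integer variables and by Fourier–Motzkin for real ones. The atoms are now congruences and linear inequalities, each over one sort.

Let $\Lambda$ contain the coordinate forms of $p$, the linear forms in $p$ that occur in the inequalities, and the negations of all these. Its forms over the integer coordinates have integer coefficients. Let $\Delta$ be a positive common multiple of the nonzero determinants of square matrices whose rows are such forms. Let $M$ be a positive common multiple of the moduli. Colour $p\in J_y$ by the truth values of the atoms of $J(p;y)$ and by its integer coordinates modulo $M\Delta$.

Over the reals, define the polytope

$$P=\{p:\lambda(p)\le\max\lambda(S)\text{ for all }\lambda\in\Lambda\},$$

and define $P'$ from $S'$ likewise. Write them as $Ap\le\beta$ and $Ap\le\beta'$.

The cone $\{(\eta,\eta')\ge0:(\eta+\eta')A=0\}$ has a finite set of generators that depends only on $\Lambda$. Let the $\lambda_j$ be the forms $\eta A$ for these generators. If $P\cap P'$ were empty, Farkas' lemma would give a generator with $\eta\beta+\eta'\beta'<0$. Its form would be at most $\eta\beta$ on $S$ and at least $-\eta'\beta'>\eta\beta$ on $S'$, contrary to the hypothesis. So $P\cap P'\ne\emptyset$.

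Now $P\cap P'$ is the product of a polytope in the integer coordinates and one in the real coordinates. A vertex $v$ of the first solves $A_0v=\beta_0$, where $A_0$ is a nonsingular matrix of forms in $\Lambda$. Each entry of $\beta_0$ is the value of its form at a point of $S\cup S'$. If $v_0$ is the vector of integer coordinates of a point of $S$, then $\beta_0\equiv A_0v_0\pmod{M\Delta}$. By Cramer's rule, $v$ is integral and $v\equiv v_0\pmod M$.

Extend $v$ to a point $p\in P\cap P'$. Every congruence of $J(\cdot\,;y)$ has the same truth value at $p$ as on $S$. So does every inequality, since its form at $p$ lies between two of its values on $S$. Hence $p\in J_y$, and by symmetry $p\in J_{y'}$. ∎

*Proof of Theorem 1.* Let $p$ stand for the first two arguments of $\kappa$, and put

$$J_w=\big\{p:\ \kappa(p,\rho(w))\ \wedge\ \forall r\in D.\ \big(\kappa(p,r)\Rightarrow\kappa(m(w),\alpha(\varepsilon),r)\big)\big\}.$$

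These sets are instances of one LA formula, with parameters $m(w)$ and $\rho(w)$. They have two properties.

First, if $w=uv$, then $(m(v),\alpha(u))\in J_w$. The first conjunct follows from (L1) for $w$ and $|v|$ uses of (L2). The second follows from $|u|$ uses of (L2).

Second, if $p\in J_w\cap J_{w'}$, then $\kappa(p,\rho(w'))$ holds. Since $\rho(w')\in D$, so does $\kappa(m(w),\alpha(\varepsilon),\rho(w'))$.

It thus suffices to find many words whose sets meet pairwise. Apply Lemma 2, and let $1/\delta$ be the size of the palette. Give the cut $w=uv$ the colour of $(m(v),\alpha(u))$ in $J_w$. Let $S(w)$ be a largest colour class of cuts, and give $w$ that colour. Let $G$ be a colour class of words of length at most $N$ with $\nu_N(G)\ge\delta$. Put

$$f_j(u)=\lambda_j(0,\alpha(u)),\qquad g_j(v)=\lambda_j(m(v),0).$$

Lemma 1 gives $2^{\delta^2N/8}$ words of $G$, of one length, whose boxes share a point. By Lemma 2, their sets $J_w$ meet pairwise. Take $\gamma=\delta^2/8$. ∎

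## C Concatenation

*Proof of Theorem 2.* Suppose that $\varphi$ and the maps exist, and eliminate quantifiers. Let $\chi(w)$ record $m_1(w),m_2(w),m_3(w)$ modulo a common multiple of the moduli, and let $\chi$ take $C$ values. There are $K\ge1$ and maps $f,g,h:W\to\mathbb Z^K$ such that the truth of $\varphi$ at $(x,y,z)$ is determined by $\chi(x),\chi(y),\chi(z)$ and the *signs*, negative or nonnegative, of

$$\sigma_j(x,y,z)=f_j(x)+g_j(y)+h_j(z),\qquad j=1,\dots,K.$$

**Levels.** Put $P=6^KC^3$, $T=P+1$ and $\delta=1/(2T^2P)$. Let $B_0=0$. For $l=1,\dots,T$ in turn, choose integers $N_l$ and $B_l$ such that

- $N_l\ge N_0(K,\delta)$ and $2^{\delta^2N_l/8}>(4B_{l-1}+1)^K$;
- $B_l\ge2B_{l-1}$, and $B_l\ge2|f_j(x)|$ for all $j$ and all $x$ with $|x|\le N_1+\dots+N_l$.

Independently for each level $l$, draw $w_l\sim\nu_{N_l}$ and a uniform cut $i_l\in\{0,\dots,|w_l|\}$. Let $z=w_1\cdots w_T$. The cut at level $l$ factors $z$ as $x_ly_l$.

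The *pattern* of level $l$ records $\chi(x_l),\chi(y_l),\chi(z)$ and, for each $j$, the sign and size of $\sigma_j(x_l,y_l,z)$. The size is *small* if the absolute value is at most $2B_{l-1}$, *large* if it exceeds $B_l$, and *medium* otherwise.

There are at most $P$ patterns, so two levels always share one. Hence there are levels $k<l$ and a pattern $\pi$ such that the event $E$, that both levels have pattern $\pi$, has probability at least $2\delta$. Fix the words and cuts of all levels other than $k$ so that this remains true.

**Two Similar Words.** When $w_k=w$, the whole word is $z_w=swt$ for fixed $s$ and $t$. The cut at level $l$ factors it as $x_wy$, where $y$ is also fixed.

Let $S(w)$ be the set of cuts $i$ such that $E$ holds when $(w_k,i_k)=(w,i)$. Let $G$ consist of the words of length at most $N_k$ with $|S(w)|\ge\delta(|w|+1)$. Then $2\delta\le\nu_{N_k}(G)+\delta$.

Apply Lemma 1 to the maps $u\mapsto f(su)$ and $v\mapsto g(vt)$. We obtain a set $X\subseteq G$ of more than $(4B_{k-1}+1)^K$ words whose boxes share a point $\theta$. For $w\in X$, the number $\theta_j+h_j(z_w)$ lies between two values of $\sigma_j$ at cuts in $S(w)$. Therefore

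$$|\theta_j+h_j(z_w)|\le\begin{cases}2B_{k-1}&\text{if $j$ is small in }\pi,\\ B_k&\text{if $j$ is medium in }\pi.\end{cases}$$

Since $h$ takes *integer* values, each small coordinate $h_j(z_w)$ has at most $4B_{k-1}+1$ values on $X$. So two distinct words $w,w'\in X$ agree on all small coordinates. Write $x,z$ for $x_w,z_w$ and $x',z'$ for $x_{w'},z_{w'}$.

**A False Triple.** Both $(x,y,z)$ and $(x',y,z')$ have pattern $\pi$ at level $l$. So $(x',y,z)$ has the $\chi$-values recorded in $\pi$. It also has the signs recorded in $\pi$.

**Case** $j$ small. Here $\sigma_j(x',y,z)=\sigma_j(x',y,z')$.

**Case** $j$ medium. Here $\sigma_j(x',y,z)$ differs from $\sigma_j(x',y,z')$ by

$$|h_j(z)-h_j(z')|\le2B_k\le2B_{l-1}<|\sigma_j(x',y,z')|.$$

**Case** $j$ large. Here $\sigma_j(x',y,z)$ differs from $\sigma_j(x,y,z)$ by

$$|f_j(x')-f_j(x)|\le B_l<|\sigma_j(x,y,z)|.$$

Thus $\varphi$ accepts $(x',y,z)$, as it accepts $(x,y,z)$. But $x'y=z'\ne z$. ∎

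## D Finite-State Loops

*Proof of Theorem 3.* That (2) implies (1) is immediate.

**(1) implies (3).** We first show that if the inputs $s$ and $t$ both lead from a state $q$ back to $q$, then $T_q(s)$ and $T_q(t)$ commute.

Suppose not. Then $T_q(st)$ and $T_q(ts)$ are distinct words of equal length. Let $u_0$ lead from $q_0$ to $q$, and let $\psi$ be the morphism $0\mapsto st$, $1\mapsto ts$. The map

$$R(w)=T_{q_0}(u_0\psi(w))=T_q(\psi(w))\,T_{q_0}(u_0)$$

is injective. Apply Theorem 1 to $\kappa_q$, with $m\circ\psi$ in place of $m$ and with $\alpha=\rho=m\circ R$. Here (L1) is the base constraint, and (L2) follows from the step constraints along $\psi(b)$. We obtain $w\ne w'$ with

$$\kappa_q\big(m(\psi(w)),\ m(R(\varepsilon)),\ m(R(w'))\big).$$

The step constraints along $u_0$ now give $\kappa_{q_0}(m(u_0\psi(w)),e,m(R(w')))$, which contradicts exactness.

Pairwise commuting words are powers of one word, so the outputs of the cycles at $q$ are powers of a word $d_q$. Split any run by repeatedly passing to the last visit of the current state and then taking one transition. This gives at most $|Q|$ cycles, joined by single transitions. A result of length $n$ is determined by those transitions and by at most $|Q|$ exponents, each at most $n$. This proves (3).

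**(3) implies (2).** The language $T_{q_0}(W)$ is regular. Fix a complete deterministic automaton for it, with state set $U$.

We claim that an accepted word $r$ is determined, among all words, by how often its run uses each transition. Suppose that $r'\ne r$ has the same counts, and hence the same length. After their longest common prefix both runs are in some state $p$. From there $r$ reads $b$ and $r'$ reads $1-b$. The remaining counts agree, so each run must return to $p$ to take the other transition. Thus $p$ lies on an accepting run and on two cycles with different first letters. This gives exponential growth, contrary to (3).

Let $H$ be the set of pairs $(\sigma,n)$ with $\sigma:U\to U$ and $n:U\to\mathbb Z^{U\times\{0,1\}}$, under the product

$$(\sigma,n)\cdot(\sigma',n')=\big(\sigma'\circ\sigma,\ \ p\mapsto n(p)+n'(\sigma(p))\big).$$

This is a monoid. It is definable in LIA, because $\sigma$ ranges over a finite set. Let $h:W\to H$ be the homomorphism that gives, for each start state, the end state and the transition counts.

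As measures take $h$ and, for each $q$, the map $h_q=h\circ T_q$, with range $H^{1+|Q|}$. All of them send $\varepsilon$ to the identity, and

$$h(bx)=h(b)\cdot h(x),\qquad h_q(bx)=h_{q'}(x)\cdot h(\mathit{out}(q,b)).$$

Put

$$\kappa_q(x,a,r)\ \doteq\ h(r)=h_q(x)\cdot h(a).$$

The base constraints hold on the whole range by the identity law, and the step constraints by associativity. On actual lists, $\kappa_{q_0}(mx,e,mr)$ says that $h(r)=h(T_{q_0}(x))$. By the claim, $r=T_{q_0}(x)$. ∎
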